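# The Computational Price of Pure Differential Privacy for Learning Tree-Structured Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree-structured distribution on $d$ binary variables can be learned from $\tilde O(d)$ samples in polynomial time. It can also be learned from $\tilde O(d)$ samples under pure differential privacy (DP). This paper shows that the two guarantees cannot be combined. Under the bipartite planted clique hypothesis, every polynomial-time $\varepsilon$-DP learner with total variation error $\alpha$ needs $\tilde\Omega\big(d^{7/6}/(\alpha^2\varepsilon)^{2/3}\big)$ samples when $\alpha^2\varepsilon\ge d^{-1/2}$. The bound holds for improper learners with constant success probability. A polynomial gap for small $\alpha$ and $\varepsilon$ also follows from the standard planted clique hypothesis. The hard instances are forests of stars, and on these a new polynomial-time algorithm matches the lower bound up to logarithmic factors. The same forests are efficiently learnable from $\tilde O(d)$ samples under approximate DP, which separates the two privacy notions computationally.

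## I. Motivation and Overview

Tree-structured models are the simplest graphical models whose structure has to be learned. The Chow–Liu algorithm [1] learns them in polynomial time from a number of samples that is nearly linear in the number of variables [2], [3]. They are also used for private synthetic data, where a sparse Bayesian network is fitted under differential privacy [4] and then sampled [5]. We ask how many samples an efficient private learner needs.

**Motivation.** Private hypothesis selection [6] learns a binary tree model to total variation error $\alpha$ under $\varepsilon$-DP from
$$\tilde O\Big(\frac d{\alpha^2}+\frac d{\alpha\varepsilon}\Big)\tag{1}$$
samples, but takes exponential time. For several other problems, optimal pure-DP rates have been attained in polynomial time. These include mean estimation [7], Gaussians [8], binary product distributions [9], and discrete distributions with person-level privacy [10]. Trees are the natural next case, since their non-private learner is just a maximum spanning tree computation. To our knowledge, it was not known whether (1) is attainable efficiently.

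**Contributions.** We answer this question negatively, under planted clique hypotheses.

1. Polynomial-time $\varepsilon$-DP learners need $\tilde\Omega\big(d^{7/6}/(\alpha^2\varepsilon)^{2/3}\big)$ samples under the bipartite hypothesis. This holds even if the forest has depth one, a topological order is known, and the output is an arbitrary sampler. Under the standard hypothesis we obtain $\tilde\Omega(d/(\alpha^2\varepsilon))$ for small $\alpha^2\varepsilon$, which also rules out (1).
2. For the hard class, we give a polynomial-time $\varepsilon$-DP algorithm that uses $O\big(d^{7/6}/(\alpha^2\varepsilon)^{2/3}\big)$ samples. The lower bound is therefore tight on this class in all three parameters.
3. On the same class, $(\varepsilon,\delta)$-DP attains (1) in polynomial time, up to a factor $\sqrt{\log(1/\delta)}$. The loss occurs only when efficiency and pure privacy are required together.

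**Related literature.** Private learning has been studied for Markov random fields [11], for the parameters of directed models [12], and for Markov chains [13]. The separation between pure and approximate DP in [11] is statistical and concerns exact structure recovery.

The closest work is that of Georgiev and Hopkins [14]. They show that a private algorithm with extremely small failure probability is robust to outliers, and deduce a computational gap for private sparse mean estimation. That argument relies on the small failure probability. Ours allows failure probability $1/3$, and also gives a gap for sparse mean estimation in this regime. Computational trade-offs in private Bayesian estimation are studied in [15].

Our lower bound combines a packing argument [16] with the idea of hiding a sparse mean behind a few outliers [17], [18]. The passage from planted cliques to Gaussian matrices is due to Ma and Wu [19], and our mixing of rows is a variant of the rotations of Brennan and Bresler [18]. The new step is to use hiding to place exponentially many apparently clean datasets near a single dataset.

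Our algorithm uses a second-moment certificate of the kind developed for robust sparse estimation [20], and a distance score as in reductions from privacy to robustness [8], [21]. Like the parity learner of [22], it abstains with constant probability. The new step is an exact sampler that evaluates the score on only one of exponentially many candidates.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $L=\log d$, with natural logarithms. Throughout, $d$ is sufficiently large and $o(1)$ refers to $d\to\infty$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $L$, and $C$ denotes absolute constants. The indicator vector of a set $S$ is $\mathbf 1_S$, and $S\triangle S'$ is the symmetric difference. A $k$-set is a set of size $k$. For matrices, $\|\cdot\|$ is the spectral norm and $\preceq$ is the semidefinite order.

## II. Private Learning Model

**Tree-structured model.** Let $\mathcal T_d$ be the set of distributions on $\{\pm1\}^d$ that factorize as a Bayesian network in which each variable has at most one parent. A learner receives $n$ independent records from $P$ and outputs a circuit that samples from some distribution $\hat P$. It is *$\alpha$-accurate* on a class if, for every $P$ in the class, $\mathrm{TV}(P,\hat P)\le\alpha$ with probability at least $2/3$.

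**Privacy model.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P(\mathcal A(X)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(X')\in E)+\delta$$
for all events $E$ and all datasets $X,X'$ that differ in one record. The case $\delta=0$ is called pure DP, or $\varepsilon$-DP. As usual, algorithms may flip coins whose biases they have computed.

We consider efficiently computable sequences $\alpha=\alpha(d)$ and $\varepsilon=\varepsilon(d)$ with
$$\alpha\le\alpha_0,\qquad \varepsilon\le1,\qquad \alpha^2\varepsilon\ge d^{-1/2},\tag{2}$$
where $\alpha_0$ is a small absolute constant. This range includes constant $\alpha$ and $\varepsilon$.

**Star forests.** Set
$$k=\lfloor\sqrt d/L\rfloor,\qquad \mu=\alpha L/\sqrt k .$$
The first $k$ variables are *hubs* and the others are *leaves*. Each hub is independently *active*, meaning equal to $+1$, with probability $1/k$.

A distribution in the class $\mathcal F_d\subset\mathcal T_d$ is specified by disjoint $k$-sets of leaves $S_1,\dots,S_k$. Given the hubs, the leaves are independent. A leaf in $S_u$ has mean $\mu$ when hub $u$ is active. In all other cases a leaf has mean zero.

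For a $k$-set $S\subseteq[D]$, let $P_S$ be the product distribution on $\{\pm1\}^D$ with mean $\mu\mathbf 1_S$. When $u$ is the only active hub, the leaves have law $P_{S_u}$. Thus a star forest consists of $k$ sparse support recovery problems, each seen in about a $1/k$ fraction of the records.

## III. Planted Clique Hypotheses

A test *distinguishes* two sequences of distributions if both of its error probabilities tend to zero. We use two hypotheses.

**Hypothesis PC** [23]. If $\kappa=o(\sqrt d)$, no randomized polynomial-time test distinguishes $G(d,1/2)$ from $G(d,1/2)$ with a clique planted on a uniformly random $\kappa$-set.

**Hypothesis BPC** [18]. Let $N$ and $D$ be polynomially related, $a=o(\sqrt N)$, and $b=o(\sqrt D)$. No randomized polynomial-time test distinguishes a uniform matrix in $\{0,1\}^{N\times D}$ from one in which a uniformly placed $a\times b$ submatrix is set to all ones.

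BPC allows the two sides to have polynomially different sizes. We need this freedom to obtain a gap at constant $\alpha$ and $\varepsilon$.

## IV. Gram-Select Algorithm

This section describes the pure-DP learner for $\mathcal F_d$. Its guarantee appears in Section V.

**Algorithm overview.** Selecting the $k$ leaves of a star one at a time divides the privacy budget by $k$ and leads to $\tilde O(d^{5/4}/(\alpha\varepsilon))$ samples. We select the whole set at once. Each candidate set is scored by the total weight that must be removed from the records before their Gram matrix is compatible with it. A non-private pilot estimate guides the search, but cancels from the output distribution.

Let $D=d-k$ and $\varepsilon_0=\varepsilon/2$, and define
$$m=\Big\lceil 8000L\Big(\frac1{\varepsilon_0\mu^2}+\frac k{\varepsilon_0}+\Big(\frac k{\varepsilon_0\mu^2}\Big)^{2/3}\Big)\Big\rceil,\qquad \tau=m\mu^2+4\sqrt{mL}.\tag{3}$$

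> **Algorithm 1: Gram-Select**
>
> **Input:** a batch $x_1,\dots,x_m\in\{\pm1\}^D$.
>
> 1. Compute the pilot set $\hat S$ in (5).
> 2. Draw a set $S$ from the proposal distribution $\pi$.
> 3. If $|S|\ne k$, return $\bot$. Otherwise, compute $\tilde\rho(S)$.
> 4. Return $S$ with probability $e^{-\varepsilon_0\tilde\rho(S)/2}/(16\pi(S))$, and return $\bot$ otherwise.

**Weighted Gram scores.** Write $z_i=(1,x_i)$, with coordinates $0,\dots,D$. Let $\mathcal G$ be the set of symmetric matrices $G$ such that, for distinct $u,v\in[D]$,
$$G_{00}=m,\qquad G_{vv}=2m,\qquad |G_{uv}|\le\tau,\qquad |G_{0v}|\le2m .$$
For a $k$-set $S$, let $\mathcal G_S\subset\mathcal G$ consist of the matrices that also satisfy $|G_{0v}-m\mu\mathbf 1_S(v)|\le m\mu/4$ for all $v\in[D]$. Define
$$\rho(S)=\min\Big\{\sum_{i=1}^m(1-w_i)\ :\ w\in[0,1]^m,\ G\in\mathcal G_S,\ \sum_{i=1}^m w_iz_iz_i^\top\preceq G\Big\}.\tag{4}$$
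A deterministic polynomial-time solver finds a feasible point whose value is within $1$ of the optimum (Appendix B). We denote that value by $\tilde\rho(S)$.

**Pilot estimate.** Solve (4) to the same accuracy with $\mathcal G$ in place of $\mathcal G_S$, obtaining $(\hat w,\hat G)$. Set
$$\hat S=\{v\in[D]:\hat G_{0v}\ge m\mu/2\}.\tag{5}$$

**Proposal distribution.** With probability $1/2$, $\pi$ draws a uniform $k$-set. Otherwise, it starts from $\hat S$ and flips the membership of each coordinate independently with probability $1/d$.

**Learning the forest.** Divide the records into $B=\lceil54L\rceil$ groups of size $6km$. In each group and for each hub $u$, form a batch from the leaves of the first $m$ records in which only $u$ is active. Pad the batch with all-ones vectors if necessary. Run Alg. 1 on every batch, and estimate $S_u$ by the first output for hub $u$ that is not $\bot$. If these estimates do not define a member of $\mathcal F_d$, output an arbitrary member.

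## V. Sample Complexity Analysis

We begin with the property that makes Algorithm 1 work. On every input, sets far from the pilot have large scores.

**Lemma 1 (Score separation).** *For every batch and every $k$-set $S$,*
$$\rho(S)\ge\frac{8L}{\varepsilon_0}\,j(S),\qquad\text{where } j(S)=\min\{|S\triangle\hat S|,\,k\}.$$

*Proof.* See Appendix B. ∎

Consequently, Step 4 uses a valid probability, and the probability of returning $S$ depends on the data only through $\tilde\rho(S)$.

**Theorem 2 (Upper bounds).** *Assume (2).*

1. *The learner of Section IV is $\varepsilon$-DP and runs in polynomial time. It recovers any member of $\mathcal F_d$ with probability $1-o(1)$ from $n=O\big(d^{7/6}/(\alpha^2\varepsilon)^{2/3}\big)$ records.*
2. *For $0<\delta\le1/e$, a polynomial-time $(\varepsilon,\delta)$-DP learner has the same guarantee with $n=O\big(d/\alpha^2+d\sqrt{\log(1/\delta)}/(\alpha\varepsilon)\big)$.*
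3. *An exponential-time $\varepsilon$-DP learner is $\alpha$-accurate on $\mathcal T_d$ with the sample size (1).*

*Proof.* See Appendix C. ∎

Parts 2 and 3 are direct applications of known tools and serve as benchmarks. We next show that the larger sample size in part 1 is necessary. The first step isolates a single star.

**Lemma 3 (Reduction to one star).** *Suppose a polynomial-time $\varepsilon$-DP learner is $\alpha$-accurate on $\mathcal F_d$ with $n\le\mathrm{poly}(d)$ records. Let $D=d-k^2$ and $N\ge CL(n/k+L)$. Then there is a polynomial-time $\varepsilon$-DP algorithm $\mathcal A$ such that, for every $k$-set $S\subseteq[D]$,*
$$\mathbb P_{X\sim P_S^{\otimes N}}\big(|\mathcal A(X)\triangle S|\le k/2\big)\ge1-d^{-2}.\tag{6}$$

*Proof.* See Appendix D. ∎

For the second step, consider a dataset with $2k$ biased columns. The bias in a random half of them can be hidden from efficient algorithms by changing about $\mu^2N^{3/2}$ records. An efficient algorithm must then report the other half. This demands $e^{\Omega(k)}$ different answers near one dataset, which pure DP forbids when $\varepsilon\mu^2N^{3/2}\ll k$. The next lemma turns this argument into a reduction.

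**Lemma 4 (Packing by hiding).** *Let $D=d-k^2$, and let $a_0\ge1$ and $N$ be integers with $4a_0\le N\le d^2$ and*
$$\varepsilon\Big(\frac{\mu^2N^2}{a_0}+a_0\Big)\le\frac k{L^4}.\tag{7}$$
*Suppose a polynomial-time $\varepsilon$-DP algorithm satisfies (6). Then there is a polynomial-time test with the following properties.*

- *It accepts a uniform matrix in $\{0,1\}^{N\times D}$ with probability $1-o(1)$.*
- *It rejects a matrix with a uniformly planted $a\times b$ block with probability $1-o(1)$, uniformly over $a\in[a_0,4a_0]$ and $b\in[k,4k]$.*

*Proof.* See Appendix E. ∎

**Theorem 5 (Lower bounds).** *Assume (2). In each of the following cases, no polynomial-time $\varepsilon$-DP learner with $n$ records is $\alpha$-accurate on $\mathcal F_d$, or on $\mathcal T_d$, for all large $d$.*

1. *Hypothesis BPC holds and* $\displaystyle n\le\frac{d^{7/6}}{(\alpha^2\varepsilon)^{2/3}L^{13}}$.
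2. *Hypothesis PC holds, $\alpha^2\varepsilon\le L^{-12}$, and* $\displaystyle n\le\frac{d}{\alpha^2\varepsilon L^{13}}$.

*Both statements extend to $(\varepsilon,\delta)$-DP with $\delta\le e^{-\sqrt d}$.*

*Proof.* See Appendix F. ∎

For constant $\alpha$ and $\varepsilon$, and $\delta=1/\mathrm{poly}(d)$, Theorems 2 and 5 give the following sample sizes on $\mathcal F_d$.

| | Unbounded time | Polynomial time |
|---|---|---|
| $(\varepsilon,\delta)$-DP | $\tilde O(d)$ | $\tilde O(d)$ |
| $\varepsilon$-DP | $\tilde O(d)$ | $\tilde\Theta(d^{7/6})$, under BPC |

Hypothesis PC alone excludes the rate (1). At $\alpha=\varepsilon=d^{-1/6}$, that rate is $\tilde O(d^{4/3})$, whereas efficient pure-DP learners need $\tilde\Omega(d^{3/2})$ records.

The proof also applies to estimating a $k$-sparse mean of a binary product distribution in dimension $D=\tilde\Theta(k^2)$. Thresholding an estimate with Euclidean error $\alpha$ at $\mu/2$ misclassifies at most $4k/L^2$ coordinates. The boosting step of Appendix D then gives (6). Under BPC and (2), an efficient $\varepsilon$-DP estimator therefore needs $\tilde\Omega\big(k^{4/3}/(\alpha^2\varepsilon)^{2/3}\big)$ records, even for success probability $2/3$.

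## VI. Conclusion

Under planted clique hypotheses, tree-structured models admit no learner that is simultaneously efficient, purely private, and sample-optimal. For the star forests $\mathcal F_d$, we have determined the efficient pure-DP sample complexity up to logarithmic factors, assuming BPC. The matching algorithm uses the known star size and edge strength of that class. For the class of all trees, we have shown that the exponent of $d$ is at least $7/6$, and its exact value remains open.

## Appendix A: Auxiliary Results

Besides Hoeffding and Chernoff bounds, we use the following facts.

**Fact 1 (Robust mean estimation [24]).** Let $\eta$ be smaller than an absolute constant. Consider a product distribution on $\{\pm1\}^D$ whose coordinate means lie in $[-1/2,1/2]$. A polynomial-time algorithm, given $\mathrm{poly}(D/\eta)$ samples of which at most an $\eta$ fraction have been replaced arbitrarily, estimates the mean to Euclidean error $C\eta\sqrt{\log(1/\eta)}$ with probability at least $1-1/D$.

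**Fact 2 (Matrix Bernstein inequality [25]).** Let $A$ be an $N\times N$ matrix with independent, mean-zero entries that are bounded by $1$ in absolute value and have variance at most $p$. Then
$$\mathbb P(\|A\|\ge t)\le2N\exp\Big(-\frac{t^2/2}{Np+t/3}\Big).$$

**Fact 3 (Selection and composition [26], [27]).** If one record changes each score $s_v$ by at most $\Delta$, then choosing $v$ with probability proportional to $e^{\varepsilon_1s_v/(2\Delta)}$ is $\varepsilon_1$-DP. An adaptive composition of $t$ such mechanisms is $\big(\varepsilon_1\sqrt{2t\log(1/\delta)}+t\varepsilon_1(e^{\varepsilon_1}-1),\,\delta\big)$-DP.

**Fact 4 (Private hypothesis selection [6, Theorem 1.1]).** Suppose one of $M$ given distributions is within total variation distance $\alpha/4$ of $P$. An $\varepsilon$-DP algorithm with $O\big((1/\alpha^2+1/(\alpha\varepsilon))\log M\big)$ samples returns one within distance $\alpha$ of $P$, with probability at least $9/10$.

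**Fact 5 (Group privacy).** If $\mathcal A$ is $(\varepsilon,\delta)$-DP and $X,X'$ differ in at most $r$ records, then iterating the definition gives
$$\mathbb P(\mathcal A(X)\in E)\le e^{r\varepsilon}\big(\mathbb P(\mathcal A(X')\in E)+r\delta\big).$$

## Appendix B: Proof of Lemma 1

**Solving the programs.** The matrix
$$G^\circ=m\,\mathbb E_{P_S}[zz^\top]+m\,\mathrm{diag}(0,1,\dots,1)$$
has the prescribed diagonal and satisfies every inequality defining $\mathcal G_S$ with margin at least $1$. For a vector $(s,y)\in\mathbb R\times\mathbb R^D$, its quadratic form is at least
$$m\big((s+\mu\mathbf 1_S^\top y)^2+\|y\|^2\big)\ge\frac{m\,(s^2+\|y\|^2)}{2D+1}.$$
Take $w_i=1/(4(D+1)^2)$ for all $i$. Then $\|\sum_iw_iz_iz_i^\top\|\le m/(4(D+1))$, so $(w,G^\circ)$ is the center of a feasible ball of inverse-polynomial radius in the free variables. The feasible set is convex and polynomially bounded. The ellipsoid method therefore finds a feasible point with value within $1$ of the optimum in polynomial time. The same applies to $\mathcal G$.

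**Separation.** Let $j=j(S)\ge1$, as otherwise there is nothing to prove. Let $(w,G)$ attain $\rho(S)$, and put $\bar w_i=\min\{w_i,\hat w_i\}$. Since $\mathcal G_S\subset\mathcal G$, the pilot has value at most $\rho(S)+1$. Hence
$$\sum_i(1-\bar w_i)\le r:=2\rho(S)+1 .$$
Define
$$E=G-\sum_i\bar w_iz_iz_i^\top,\qquad \hat E=\hat G-\sum_i\bar w_iz_iz_i^\top .$$
These matrices satisfy $0\preceq E\preceq G$, $\ 0\preceq\hat E\preceq\hat G$, and $E_{00}=\hat E_{00}\le r$.

By (5) and the definition of $\mathcal G_S$, every $v\in S\triangle\hat S$ has $|G_{0v}-\hat G_{0v}|\ge m\mu/4$. Choose $j$ such coordinates. Let $y$ equal the sign of $G_{0v}-\hat G_{0v}$ on them and zero elsewhere. Both $y^\top Gy$ and $y^\top\hat Gy$ are at most $j(2m+\tau k)$.

Let $e_0$ be the unit vector of coordinate $0$. The Cauchy–Schwarz inequality for semidefinite forms gives
$$\frac{jm\mu}4\le e_0^\top(E-\hat E)y\le\sqrt{E_{00}\,y^\top Ey}+\sqrt{\hat E_{00}\,y^\top\hat Ey}\le2\sqrt{rj(2m+\tau k)} .$$
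By (3),
$$\frac{2m+\tau k}{m^2\mu^2}=\frac2{m\mu^2}+\frac km+\frac{4k\sqrt L}{m^{3/2}\mu^2}\le\frac{7\varepsilon_0}{8000L}.$$
Therefore $r\ge8000jL/(448\varepsilon_0)\ge17jL/\varepsilon_0$. Since $jL/\varepsilon_0\ge1$, we conclude that $\rho(S)=(r-1)/2\ge8jL/\varepsilon_0$. ∎

## Appendix C: Proof of Theorem 2

**Output distribution.** Every $k$-set satisfies $\pi(S)\ge d^{-j(S)}/8$. When $j(S)=k$, this follows from the uniform component of $\pi$. When $j(S)<k$, it follows from the other component and $(1-1/d)^D\ge1/4$. Lemma 1 gives
$$e^{-\varepsilon_0\tilde\rho(S)/2}\le d^{-4j(S)}.\tag{8}$$
The acceptance probability in Step 4 is thus at most $1/2$. Algorithm 1 returns each $k$-set $S$ with probability exactly $e^{-\varepsilon_0\tilde\rho(S)/2}/16$, and returns $\bot$ with probability at least $1/2$.

**Privacy.** Suppose two batches differ in one element as multisets. Setting the weight of that element to zero turns a feasible point of (4) for one batch into a feasible point for the other, at additional cost at most $1$. Hence $\rho(S)$ changes by at most $1$, and $\tilde\rho(S)$ by at most $2$. The probability of each set changes by a factor of at most $e^{\varepsilon_0}$.

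Let $q,q'\le1/2$ be the two probabilities of not returning $\bot$. Then
$$\frac{1-q}{1-q'}\le1+\frac{q'(1-e^{-\varepsilon_0})}{1-q'}\le e^{\varepsilon_0}.$$
So Algorithm 1 is $\varepsilon_0$-DP. Replacing one original record affects at most two batches, each in one element. The forest learner is therefore $\varepsilon$-DP.

**Accuracy.** A given hub is the only active one with probability at least $1/(ek)$. By a Chernoff bound, a batch needs padding with probability at most $e^{-m/4}$. An unpadded batch for hub $u$ consists of independent samples from $P_{S_u}$.

By Hoeffding's inequality, with probability at least $1-2d^{-6}$, all entries of $\sum_iz_iz_i^\top$ are within $4\sqrt{mL}\le m\mu/4$ of their means. In that case $w=\mathbf 1$ and $G=\sum_iz_iz_i^\top+m\,\mathrm{diag}(0,1,\dots,1)$ are feasible for $S_u$, so $\tilde\rho(S_u)\le1$. Lemma 1 also forces $\hat S=S_u$.

On this event, $S_u$ is returned with probability at least $e^{-1/2}/16\ge1/27$. There are at most $d^j$ sets of size $k$ with $j(S)=j$. By (8), a wrong set is returned with probability at most $\frac1{16}\sum_{j\ge1}d^{-3j}\le d^{-3}$. The overall failure probability is at most
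$$k(26/27)^B+kB\big(e^{-m/4}+2d^{-6}+d^{-3}\big)=o(1).$$

The number of records is
$$6kmB=O\Big(\frac{k^2}{\alpha^2\varepsilon}+\frac{k^2L^2}\varepsilon+\frac{k^{7/3}L^{2/3}}{(\alpha^2\varepsilon)^{2/3}}\Big)=O\Big(\frac d{\alpha^2\varepsilon}+\frac{d^{7/6}}{(\alpha^2\varepsilon)^{2/3}}\Big).$$
The last term dominates under (2). This proves part 1.

**Approximate DP.** Let $\varepsilon_1=\varepsilon/(8\sqrt{k\log(1/\delta)})$ and $m'=\lceil256L/\mu^2+24L/(\varepsilon_1\mu)\rceil$. From $6km'$ records, form one batch of size $m'$ per hub as before. In each batch, select $k$ leaves without replacement by Fact 3, with column sums as scores and $\Delta=2$. One record affects at most $2k$ selections, so the procedure is $(\varepsilon,\delta)$-DP.

With probability $1-o(1)$, every true column sum exceeds every other column sum in its batch by at least $m'\mu/2$. Each of the $k^2$ selections then errs with probability at most $d\,e^{-\varepsilon_1m'\mu/8}\le d^{-2}$. Substituting $k$ and $\mu$ into $6km'$ proves part 2.

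**Unbounded time.** There are at most $(d+1)^d$ rooted forests, each with at most $2d$ parameters. Rounding every parameter by at most $\alpha/(4d)$ changes the distribution by at most $\alpha/4$ in total variation. This gives a cover with $\log M=O(d\log(d/\alpha))$, and Fact 4 proves part 3. ∎

## Appendix D: Proof of Lemma 3

**Embedding.** Choose a uniform hub $u$ and a uniform injection of the $D$ input coordinates into the $d-k$ leaves. Partition the remaining $k(k-1)$ leaves uniformly into stars for the other hubs.

Generate $n$ records as follows. Sample the hubs and the other stars according to the model. If $u$ is active, fill the $D$ input positions with the next unused input record. Otherwise, fill them with uniform signs.

By a Chernoff bound, $\lceil2n/k+12L\rceil$ input records suffice with probability $1-o(1)$. If they do not, return the empty set. This decision does not depend on the input. Each input record affects at most one generated record, so running the learner on the generated data and post-processing its output is $\varepsilon$-DP.

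For the accuracy analysis, we may assume an unlimited supply of input records, at a cost of $o(1)$ in probability. If the input has law $P_S$, the generated records are independent samples from a uniformly random $P\in\mathcal F_d$. Moreover, $u$ is independent of the pair $(P,\hat P)$.

**Conditioning on one hub.** Suppose $\mathrm{TV}(P,\hat P)\le\alpha$. Let $E_u$ be the event that only hub $u$ is active, and set $\Delta_u=\sum_{x\in E_u}|P(x)-\hat P(x)|$. The events $E_u$ are disjoint, so $\sum_u\Delta_u\le2\alpha$. At least a $19/20$ fraction of the hubs therefore have $\Delta_u\le40\alpha/k$.

For such a hub, $\hat P(E_u)\ge1/(ek)-40\alpha/k\ge1/(4k)$, and
$$\mathrm{TV}\big(P(\cdot\mid E_u),\hat P(\cdot\mid E_u)\big)\le\frac{\Delta_u+|P(E_u)-\hat P(E_u)|}{2P(E_u)}\le110\alpha .$$
By rejection sampling, we can draw polynomially many samples from $\hat P(\cdot\mid E_u)$ within a polynomial time limit, with probability $1-o(1)$. Restrict these samples to the $D$ input positions. They can be coupled with independent samples from $P_S$ so that, with probability $1-o(1)$, at most a $220\alpha$ fraction differ.

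**Extracting the support.** By (2), $\alpha\ge d^{-1/4}$. Fact 1 therefore estimates $\mu\mathbf 1_S$ to Euclidean error $C\alpha\sqrt L$. Thresholding at $\mu/2$ misclassifies at most
$$\frac{4C^2\alpha^2L}{\mu^2}=\frac{4C^2k}L\le\frac k6$$
coordinates. The whole procedure succeeds with probability at least $\frac23\cdot\frac{19}{20}-o(1)\ge\frac35$.

**Boosting.** Repeat the procedure on $\lceil100L\rceil$ disjoint blocks of input records, which preserves $\varepsilon$-DP. By Hoeffding's inequality, more than half of the answers are within Hamming distance $k/6$ of $S$, with probability at least $1-d^{-2}$.

Return an answer that is within distance $k/3$ of more than half of the answers, or the empty set if there is none. On the above event such an answer exists, and it is within distance $k/3+k/6=k/2$ of $S$. ∎

## Appendix E: Proof of Lemma 4

In the planted case, let $R$ and $T$ be the sets of planted rows and columns. We describe the test with exact Gaussian variables. Using polynomially many bits of precision changes its error probabilities by $o(1)$.

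**Step 1: Gaussian entries.** Let $\phi$ be the standard normal density and $\nu=1/(8\sqrt L)$. Define
$$h(z)=\big(e^{\nu(z-\nu/2)}-1\big)\,\mathbf 1\{|z-\nu/2|\le4\sqrt L\}.$$
Then $|h|\le e^{1/2}-1<1$. Also $\int\phi h=0$, because $\mathcal N(0,1)$ and $\mathcal N(\nu,1)$ give equal mass to any interval centered at $\nu/2$.

Replace each input entry $1$ by a draw from the density $\phi(1+h)$, and each entry $0$ by a draw from $\phi(1-h)$. Call the resulting matrix $Z$. A uniform bit becomes exactly $\mathcal N(0,1)$. A planted $1$ becomes a variable within total variation distance $O(d^{-8})$ of $\mathcal N(\nu,1)$.

There are at most $d^3$ entries. At a cost of $o(1)$ in the planted case, we may therefore assume that $Z$ is a standard Gaussian matrix plus $\nu\mathbf 1_R\mathbf 1_T^\top$. In the uniform case, $Z$ is exactly standard Gaussian.

**Step 2: The test.** Choose $\theta>0$ such that $\mathbb E\,\mathrm{sign}(\theta+\xi)=\mu$ for $\xi\sim\mathcal N(0,1)$. Since $\mu\to0$, we have $\theta\le2\mu$. For each integer guess $a\in[a_0,4a_0]$, perform the following trial.

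Let
$$p=\min\Big\{1,\ L^3\Big(\frac{\mu^2N}{a^2}+\frac1N\Big)\Big\}.$$
Draw $H\in\{0,1\}^{N\times N}$ with independent Bernoulli$(p)$ entries, and put
$$K=\frac{\theta}{pa\nu}\big(p\,\mathbf 1\mathbf 1^\top-H\big).$$
Skip the trial if $\|K\|>1$. Otherwise, draw a fresh standard Gaussian matrix $W$ and a uniform $k$-set $S\subseteq[D]$, and form
$$Y=KZ+(I-KK^\top)^{1/2}W,\qquad X=\mathrm{sign}\big(Y+\theta\,\mathbf 1\mathbf 1_S^\top\big).$$
The rows of $X$ are the records given to $\mathcal A$. The trial *fails* if $|\mathcal A(X)\triangle S|>k/2$. The test rejects if some trial fails.

Trials are rarely skipped. If $p=1$, then $K=0$. Otherwise $Np\ge L^3$, and Fact 2 gives $\|H-p\mathbf 1\mathbf 1^\top\|\le4\sqrt{NpL}$ with probability at least $1-2d^{-4}$. On that event,
$$\|K\|^2\le\frac{4096\,\mu^2NL^2}{pa^2}\le\frac{4096}L<1 .$$

**Step 3: The uniform case.** Given $K$, the columns of $Y$ are independent Gaussian vectors with covariance $KK^\top+(I-KK^\top)=I$. Thus $X\sim P_S^{\otimes N}$. By (6), each trial fails with probability at most $d^{-2}$. By (2) and (7), there are at most $4a_0\le4d$ trials. The test accepts with probability $1-o(1)$.

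**Step 4: The planted case.** Consider the trial with $a=|R|$. If it is not skipped, then
$$Y=\nu(K\mathbf 1_R)\mathbf 1_T^\top+\Xi,$$
where $\Xi$ is standard Gaussian and independent of $(H,R,T,S)$. Let
$$O=\{i\in[N]:H_{ij}=1\text{ for some }j\in R\}.$$
For $i\notin O$, we have $\nu(K\mathbf 1_R)_i=\theta$ exactly. Moreover, by (7),
$$\mathbb E|O|\le Npa\le L^3\Big(\frac{\mu^2N^2}a+a\Big)\le\frac{4k}{\varepsilon L}.$$
Markov's inequality gives $|O|\le k/(8\varepsilon)$ with probability at least $1-32/L$. Also $S\cap T=\emptyset$ with probability at least $1-4k^2/D=1-o(1)$.

Condition on these two events and on the trial not being skipped. The dataset
$$X^\circ=\mathrm{sign}\big(\Xi+\theta\,\mathbf 1\mathbf 1_{S\cup T}^\top\big)$$
agrees with $X$ on every row outside $O$.

Choose a uniform $k$-set $T_0\subseteq T$ and put $U=S\cup T_0$. Condition further on $U$, $T\setminus T_0$, $H$, $R$, and $\Xi$. Now $X^\circ$ is fixed, while $S$ is a uniform $k$-subset of the $2k$-set $U$.

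By Hoeffding's inequality, a uniform subset of $U$ is within Hamming distance $k/2$ of any fixed set with probability at most $e^{-k/4}$. It has size exactly $k$ with probability at least $1/(2k+1)$. Since $\mathcal A(X^\circ)$ is conditionally independent of $S$,
$$\mathbb P\big(|\mathcal A(X^\circ)\triangle S|\le k/2\big)\le(2k+1)e^{-k/4}.$$
Apply Fact 5 for each value of $S$ and average. This yields
$$\mathbb P\big(|\mathcal A(X)\triangle S|\le k/2\big)\le e^{k/8}(2k+1)e^{-k/4}=o(1).\tag{9}$$
The trial therefore fails, and the test rejects, with probability $1-o(1)$. All bounds are uniform in $a$ and $b$. ∎

## Appendix F: Proof of Theorem 5

Write $s=\alpha^2\varepsilon\in[d^{-1/2},1]$ and $D=d-k^2$. We use $\varepsilon\mu^2=sL^2/k$ and $d\le2k^2L^2$. In each part, suppose that the stated learner exists.

**Part 1.** Set
$$N=\big\lfloor(d/s)^{2/3}L^{-10}\big\rfloor,\qquad a_0=\lfloor\sqrt N/L\rfloor .$$
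Then $4a_0\le N\le d$, and $N$ is polynomially related to $D$. The assumption on $n$ gives $n/k\le2(d/s)^{2/3}L^{-12}$. Hence $N\ge CL(n/k+L)$, and Lemma 3 provides an algorithm satisfying (6).

Furthermore,
$$\frac{\varepsilon\mu^2N^2}{a_0}\le\frac{2sL^3N^{3/2}}k\le\frac{4k}{L^{10}},\qquad \varepsilon a_0\le\frac{\sqrt d}{L^6}\le\frac{2k}{L^5},$$
so (7) holds. Lemma 4 gives a polynomial-time test for a planted $a_0\times k$ block. Since $a_0=o(\sqrt N)$ and $k=o(\sqrt D)$, this contradicts BPC.

**Part 2.** Set
$$N=\big\lfloor\sqrt d/(sL^{10})\big\rfloor,\qquad a_0=\lfloor kN/d\rfloor .$$
Then $4a_0\le N\le d/L^{10}\le k^2$. Because $s\le L^{-12}$, we also have $a_0\to\infty$. The assumption on $n$ gives $n/k\le2\sqrt d/(sL^{12})$, so Lemma 3 applies again. Condition (7) follows from
$$\frac{\varepsilon\mu^2N^2}{a_0}\le\frac{2sL^2Nd}{k^2}\le\frac{8k}{L^5},\qquad \varepsilon a_0\le\frac k{L^{10}}.$$

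Given a graph on $d$ vertices, apply the test of Lemma 4 to the adjacency matrix between its first $N$ vertices and its last $D$ vertices. These two sets are disjoint. Under $G(d,1/2)$, the matrix is uniform.

Now suppose a clique of size $2k=o(\sqrt d)$ is planted. Let $a$ and $b$ be the numbers of clique vertices among the rows and the columns. They are hypergeometric, with means $2kN/d=(2+o(1))a_0$ and $2kD/d=(2-o(1))k$. By Chebyshev's inequality, $a\in[a_0,4a_0]$ and $b\in[k,4k]$ with probability $1-o(1)$. Given $(a,b)$, the planted block is uniformly placed. The test thus contradicts PC.

**Small $\delta$.** The construction in Lemma 3 preserves $(\varepsilon,\delta)$-DP. In Lemma 4, privacy is used only in (9), where Fact 5 adds at most $Ne^{k/8}\delta$. This term is $o(1)$ when $\delta\le e^{-\sqrt d}$. ∎
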